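# Almost Sure Strict Complementarity and Evenly Convex Duality in Separable Banach Spaces. A Characterization by Gaussian Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a separable Banach space, $\gamma$ a nondegenerate centered Gaussian measure on $X^*$, and $V\subset X^*$ an analytic set. We show that three statements are equivalent.

1. $V$ is a countable union of subsets of the Cameron–Martin space with finite Gaussian width.
2. Every convex program with a Slater point and a compact continuous family of constraints with normals in $V$ is strictly complementary for $\gamma$-almost every linear cost for which it is solvable.
3. In evenly convex duality, the interior point condition implies the closedness-type condition at $\gamma$-almost every functional, whenever the feasible set is relatively weakly compact and the domain is cut from a closed convex set by an analytic family of strict inequalities with normals in $V$.

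The proof rests on a sharp dimension-free inequality for subdifferentials. We also construct, in every infinite dimensional separable Banach space, a single Fenchel problem satisfying the interior point condition for which both conclusions fail almost surely under every such $\gamma$.

*Keywords:* Evenly convex function, regularity condition, strict complementarity, Gaussian width

*2020 Mathematics Subject Classification:* 90C25, 90C46, 52A07, 28C20

## 1. Introduction

Let $X$ be a separable Banach space, $\Theta$ a Fréchet space and $\Phi:X\times\Theta\to\overline{\mathbb R}$ a proper perturbation function for the problem

$$(GP)\qquad \operatorname{Inf}\ \Phi(x,0)\quad\text{s.t. } x\in X .$$

A set is *evenly convex* (e-convex) if it is the solution set of a system of strict linear inequalities, and a function is e-convex if its epigraph is. The conjugation suited to these functions is the $c$-conjugation of Martínez-Legaz and Vicente-Pérez [18]. Fajardo [10] used it to build a dual of $(GP)$ and gave two sufficient conditions for strong duality, whose labels we keep. The interior point condition is

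**(C4)** $\Phi$ is e-convex, $0\in\Pr_\Theta(\operatorname{dom}\Phi)$, and $\operatorname{cone}\Pr_\Theta(\operatorname{dom}\Phi)$ is a closed linear subspace.

By [10, Prop. 5.4], the closedness-type condition (C5) asks that the e-convex function $\Phi$ satisfy, for every $y\in X^*$,

**(C5$_y$)** $\displaystyle\Phi(\cdot,0)^c(x^*,y,\alpha)=\min_{u^*,v\in\Theta^*}\Phi^c((x^*,u^*),(y,v),\alpha)$ for all $x^*\in X^*$, $\alpha\in\mathbb R$.

This formula underlies later work on stable duality and on biconjugates [11, 12]. For Fenchel conjugates, the corresponding formula follows from the interior point condition. For $c$-conjugates it does not, as stated in [10] (see Remark 6.2). What is missing is a Farkas lemma for strict inequalities. A strict consequence of the constraints needs a certificate with positive weight on a strict constraint, so the question is one of strict complementarity.

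In finite dimensions strict complementarity is well understood. It can always be achieved in solvable linear programs [13], and it is generic in semidefinite and conic programs [2, 21]. The most general statement is that of Drusvyatskiy and Lewis [8], based on Larman's theorem [16]: for a convex function on $\mathbb R^n$, the relative boundaries of the subdifferentials fill a null set. In infinite dimensions, Mignot's differentiability theory [20] covers projections onto polyhedric sets. We know of no earlier criterion for general convex programs.

In this paper we give a necessary and sufficient one for Gaussian costs (Theorem 6.4). Fix a nondegenerate centered Gaussian measure $\gamma$ on $X^*$ and an analytic set $V\subset X^*$ of admissible constraint normals. The following are equivalent:

- $V$ is a countable union of sets of finite Gaussian width;
- every Slater program with a compact continuous family of constraints with normals in $V$ is strictly complementary for $\gamma$-almost every cost for which it is solvable;
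- (C4) implies (C5$_y$) for $\gamma$-almost every $y$, whenever the feasible set is relatively weakly compact and $\operatorname{dom}\Phi$ is cut from a closed convex set by an analytic family of strict inequalities with normals in $V$.

No smoothness, curvature or linear independence is assumed. The positive part is quantitative. The probability that some constraint is active, while no multiplier has an atom of mass at least $t$, is at most $t$ times the width of $V\cup\{0\}$.

If $\dim X<\infty$ there is no restriction on $V$. If $\dim X=\infty$, there is a single problem satisfying (C4) for which (C5$_y$) and strict complementarity fail on a residual set that has full measure for every such $\gamma$ (Theorem 6.5).

Section 2 collects the tools. Section 3 proves the inequality for subdifferentials. Section 4 applies it to Lagrange multipliers and Section 5 to the closedness-type condition. Section 6 proves the converse statements, using only Fenchel problems.

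## 2. Preliminaries

The dual $X^*$ carries the norm topology. For a convex set $C$ we write $\delta_C$, $\sigma_C$ and $N_C(x)$ for its indicator function, support function and normal cone. The Fenchel conjugate and the convex subdifferential of $f$ are $f^*$ and $\partial f$.

The $c$-conjugate is built from the coupling that equals $\langle x,x^*\rangle$ if $\langle x,y\rangle<\alpha$ and $+\infty$ otherwise. For a proper function $f$ on a locally convex space, the conventions of [10] give

$$f^c(x^*,y,\alpha)=\begin{cases}f^*(x^*)&\text{if }\langle x,y\rangle<\alpha\text{ for all }x\in\operatorname{dom}f,\\+\infty&\text{otherwise.}\end{cases}\tag{1}$$

Every proper e-convex function has a continuous affine minorant [10, Th. 2.5]. By [10, Prop. 4.5], (C4) makes the value function $\inf_x\Phi(x,\cdot)$ subdifferentiable at $0$ if it is finite there. Applying this to $\Phi(x,u)-\langle x,x^*\rangle$ gives the following.

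**Proposition 2.1.** *If $\Phi$ is proper and satisfies* (C4)*, then $\Phi(\cdot,0)^*(x^*)=\min_{u^*\in\Theta^*}\Phi^*(x^*,u^*)$ for all $x^*\in X^*$.*

A subset of a metric space is *analytic* if it is empty or a continuous image of a Polish space. We use these facts about Polish spaces [14].

- Analytic sets include the Borel sets and are universally measurable. They are stable under countable unions and intersections, and under Borel images and preimages.
- A map with Borel graph is Borel.
- An analytic subset of a product has a selection, defined on its first projection, that is measurable for the $\sigma$-algebra generated by the analytic sets (Jankov–von Neumann).

Throughout, $\gamma$ is a centered Gaussian Borel probability measure on $X^*$ carried by a separable closed subspace $Y$. It is *nondegenerate*, meaning that $\langle x,\cdot\rangle$ has positive variance for each $x\ne0$. An example is the law of $\sum_n2^{-n}g_ny_n$, with $g_n$ independent standard normal variables and $(y_n)$ a bounded sequence separating the points of $X$. Measurability refers to the completion of $\gamma$.

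The Cameron–Martin space $H$ is a separable Hilbert space continuously embedded in $Y$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. There is a linear isometry $h\mapsto\hat h$ from $H$ onto a space of centered Gaussian variables in $L^2(\gamma)$. The following facts are standard [4].

**(G1)** For each $x\in X$ there is $Rx\in H$ with $\widehat{Rx}=\langle x,\cdot\rangle$ and $\langle x,h\rangle=(Rx,h)$ for all $h\in H$. Hence $R(X)$ is dense in $H$. We fix an orthonormal basis $(h_n)$ of $H$. By nondegeneracy it separates the points of $X$.

**(G2)** For $h,k\in H$ we have $\hat k(y+h)=\hat k(y)+(k,h)$ a.e., and
$$\int_{E+h}\varphi\,d\gamma=\int_E\varphi(y+h)\,e^{-\hat h(y)-|h|^2/2}\,d\gamma(y).$$

**(G3)** If $h\in H\setminus\{0\}$, a measurable set that meets every line parallel to $h$ in a set of length zero is $\gamma$-null.

**(G4)** For finite $W\subset H$, the variance of $\max_{h\in W}\hat h$ is at most $\max_{h\in W}|h|^2$.

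**Definition 2.2.** The *Gaussian width* of a nonempty set $V\subset H$ is
$$w(V):=\sup\Big\{\int\max_{a\in W}\hat a\,d\gamma\ \Big|\ \emptyset\neq W\subset V\text{ finite}\Big\}.$$
A set $V\subset X^*$ has *$\sigma$-finite width* if it is covered by countably many subsets of $H$ of finite width.

Sets of finite width are Dudley's GB-sets [9]. Closure in $H$ does not change the width. Moreover $w(V\cup\{0\})\le w(V)+|a|$ for any $a\in V$, and $w([0,n]V)=n\,w(V\cup\{0\})$.

**Example 2.3.** If $\dim X<\infty$, then $H=X^*$ and every set has $\sigma$-finite width.

If $\dim X=\infty$, take $c_n>0$ with $\sum c_n^2<\infty$. The compact set $V=\{\sum_n\pm c_nh_n\}\subset H$ has width $\sqrt{2/\pi}\sum c_n$. If this series diverges, every nonempty relatively open subset of $V$ has infinite width. By Baire's theorem, $V$ has $\sigma$-finite width exactly when $\sum c_n<\infty$.

## 3. New properties of subdifferentials under Gaussian measures

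In this section $f:X\to\overline{\mathbb R}$ is proper, convex and lower semicontinuous (lsc). The first lemma is classical.

**Lemma 3.1.** *The set $U$ of those $y\in X^*$ that belong to $\partial f(x)$ for more than one $x$ is $\gamma$-null.*

**Proof.** We have $U=\bigcup_nU_n$, where $y\in U_n$ means that $y\in\partial f(x)\cap\partial f(x')$ for some $x,x'$ with $\langle x-x',h_n\rangle\ne0$. Each $U_n\cap Y$ is analytic. If $y+sh_n\in U_n$, the convex function $r\mapsto f^*(y+rh_n)$ has two different subgradients at $s$. For fixed $y$ this happens for at most countably many $s$, so (G3) applies. □

A *normal field* for $f$ is an analytic set $G\subset X\times X^*$ such that $x\in\operatorname{dom}f$ and $a\in N_{\operatorname{dom}f}(x)$ for all $(x,a)\in G$. For $t\ge0$ put
$$S_t(G):=\bigcup_{(x,a)\in G}\big(\partial f(x)+ta\big).$$
Since $\partial f(x)+ta\subset\partial f(x)$, we have $S_t(G)\subset S_0(G)$. If $G\subset X\times H$, then $G$ is analytic in $X\times H$, and the sets $S_t(G)\cap Y$ are analytic.

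The next proof approximates $f^*$ by finite maxima of affine functions. This device comes from the work of Caravenna and Daneri [5] on faces of convex functions in $\mathbb R^n$. A related evolution argument for transport rays in Wiener space is in [6].

**Theorem 3.2.** *Let $V\subset H$ and let $G\subset X\times V$ be a normal field for $f$. Then, for every $t>0$,*
$$\gamma\big(S_0(G)\setminus S_t(G)\big)\le t\,w(V\cup\{0\}).$$

**Proof.** Write $w=w(V\cup\{0\})$. We may assume $w<\infty$ and $\gamma(S_0(G))>0$.

Choose a Borel set $B\subset(S_0(G)\cap Y)\setminus U$ with $\gamma(B)=\gamma(S_0(G))$. For $y\in B$ let $x(y)$ be the unique point with $y\in\partial f(x(y))$. This map has Borel graph and takes values in $\Pr_XG$. Let $\psi:\Pr_XG\to H$ be a Jankov–von Neumann selection of $G$, and put $a(y):=\psi(x(y))$.

Let $\eta>0$. By Lusin's theorem there is a nonempty compact set $K\subset B$, with $\gamma(K)\ge\gamma(B)-\eta$, on which $x(\cdot)$ is continuous into $X$ and $a(\cdot)$ is continuous into $H$. Take a dense sequence $(y_j)$ in $K$ and write
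$$x_j=x(y_j),\qquad a_j=a(y_j),\qquad \ell(x,y)=\langle x,y\rangle-f(x).$$

For $i\le n$, let $Q_{n,i}$ be the set of $y\in X^*$ for which $i$ is the least index maximizing $\ell(x_j,y)$ over $j\le n$. These sets partition $X^*$. Since $\langle x_j-x_i,a_i\rangle\le0$ for all $j$, we have $Q_{n,i}+sa_i\subset Q_{n,i}$ for $s\ge0$.

Put $K_{n,i}=K\cap Q_{n,i}$. For fixed $n$ and $s\geq 0$, the sets $K_{n,i}+sa_i$ are therefore pairwise disjoint. By (G2), their union has measure
$$m_n(s)=\sum_{i\le n}\int_{K_{n,i}}e^{-s\hat a_i-s^2|a_i|^2/2}\,d\gamma .$$
Differentiating, and using (G2) and disjointness again,
$$m_n'(s)=-\sum_{i\le n}\int_{K_{n,i}+sa_i}\hat a_i\,d\gamma\ \ge\ -\int\max\{0,\hat a_1,\dots,\hat a_n\}\,d\gamma\ \ge\ -w .$$
Hence
$$m_n(t)\ge\gamma(K)-tw.\tag{2}$$

We claim that
$$\sup\{|a_i-a(y)|\ :\ i\le n,\ y\in K_{n,i}\}\longrightarrow0\quad\text{as }n\to\infty.\tag{3}$$
Otherwise, along a subsequence, there are points $z_n\in K_{n,i_n}$ with $z_n\to z\in K$, $y_{i_n}\to z'\in K$ and $a(z)\ne a(z')$. For fixed $j$ and $n\ge j$ we have $\ell(x_{i_n},z_n)\ge\ell(x_j,z_n)$. The function $\ell$ is upper semicontinuous, and $x_j$ maximizes $\ell(\cdot,y_j)$. Therefore
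$$\ell(x(z'),z)\ge\ell(x_j,z)\ge\ell(x(z),z)+\langle x_j-x(z),\,z-y_j\rangle .$$
The points $x_j$ are bounded and $y_j$ can be taken arbitrarily close to $z$. So $x(z')$ maximizes $\ell(\cdot,z)$. Since $z\notin U$, we get $x(z')=x(z)$, and then $a(z')=a(z)$. This contradiction proves (3).

The set $K^t=\{y+ta(y)\mid y\in K\}$ is compact and contained in $S_t(G)$. By (3), each of its neighbourhoods contains $\bigcup_i(K_{n,i}+ta_i)$ for large $n$. Thus (2) gives
$$\gamma(S_t(G))\ge\gamma(K^t)\ge\gamma(S_0(G))-\eta-tw .$$
Let $\eta\to0$. □

**Corollary 3.3.** *If $V$ has $\sigma$-finite width and $G\subset X\times V$ is a normal field for $f$, then $\gamma$-almost every $y\in S_0(G)$ belongs to $S_t(G)$ for some $t>0$.*

**Proof.** Cover $V$ by countably many closed sets $V_j\subset H$ of finite width. Apply Theorem 3.2 to $G\cap(X\times V_j)$ and let $t\to0$. □

**Remark 3.4.** The constant in Theorem 3.2 is sharp. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$ and $V$ any nonempty finite set of unit vectors. Take $C=\operatorname{conv}(V\cup\{0\})$, $f=\delta_C$ and $G=\{(a,a)\mid a\in V\}$. By (G2),
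$$\gamma(S_0(G)\setminus S_t(G))=\int_{S_0(G)}\big(1-e^{-t\sigma_C-t^2/2}\big)\,d\gamma=t\,w(V\cup\{0\})+O(t^2).$$
The theorem is an analogue, for arbitrary convex functions, of Nazarov's bound on the Gaussian perimeter of a polytope (see [15]) and of the anti-concentration inequality in [7].

## 4. Interior point conditions and strict complementarity

For $y\in X^*$ consider

$$(P_y)\qquad \operatorname{Inf}\ f(x)-\langle x,y\rangle\quad\text{s.t. } g(x,\tau)\le0,\ \tau\in T .$$

We call this family a *Slater program* if:

- $f$ is proper, convex and lsc;
- $T$ is a nonempty compact metric space, and $g:X\times T\to\mathbb R$ is continuous and convex in $x$;
- $g(x_0,\cdot)<0$ for some $x_0\in\operatorname{dom}f$.

It has *normals in $V$* if $\partial g(\cdot,\tau)(x)$ meets $V$ whenever $g(x,\tau)=0$.

Let $T(x)=\{\tau\mid g(x,\tau)=0\}$. A *multiplier* at a solution $\bar x$ of $(P_y)$ is a finite positive Borel measure $\lambda$ with $\operatorname{supp}\lambda\subset T(\bar x)$ such that $\bar x$ minimizes
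$$f-\langle\cdot,y\rangle+\int g(\cdot,\tau)\,d\lambda(\tau)$$
on $X$. Every solution has a multiplier, by the Lagrange multiplier theorem in $C(T)$ [17, Sec. 8.3]. The solution is *strictly complementary* if some multiplier satisfies $\operatorname{supp}\lambda=T(\bar x)$.

**Theorem 4.1.** *Consider a Slater program with normals in $V$.*

*(i) If $V$ has $\sigma$-finite width, then for $\gamma$-almost every $y$ the problem $(P_y)$ has at most one solution, and this solution is strictly complementary.*

*(ii) Let $V\subset H$ and $t>0$. For all $y$ outside a set of measure at most $t\,w(V\cup\{0\})$, every solution with an active constraint has a multiplier with an atom of mass at least $t$.*

**Proof.** Enlarging $V$ to a countable union of closed subsets of $H$ of finite width in (i), and to its closure in $H$ in (ii), we may assume that $V$ is analytic.

Let $\varphi$ be the sum of $f$ and the indicator function of the constraint set. Then $x$ solves $(P_y)$ if and only if $y\in\partial\varphi(x)$. By Lemma 3.1 we may discard those $y$ with more than one solution.

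For a closed set $T'\subset T$, let $G(T')$ consist of the pairs $(x,a)\in\operatorname{dom}\varphi\times V$ such that $a\in\partial g(\cdot,\tau)(x)$ for some $\tau\in T'\cap T(x)$. This set is analytic. It is a normal field for $\varphi$, because $\langle z-x,a\rangle\le g(z,\tau)\le0$ for $z\in\operatorname{dom}\varphi$.

If the solution $\bar x$ of $(P_y)$ has an active index in $T'$, then $y\in S_0(G(T'))$. Suppose that also $y\in S_t(G(T'))$, say $y-ta\in\partial\varphi(x)$ with $x,a,\tau$ as above. Then $y\in\partial\varphi(x)$, so $x=\bar x$. Let $\lambda$ be a multiplier at $\bar x$ for $(P_{y-ta})$. Since $\bar x$ minimizes $g(\cdot,\tau)-\langle\cdot,a\rangle$, adding to $\lambda$ a mass $t$ at $\tau$ gives a multiplier for $(P_y)$. With $T'=T$, Theorem 3.2 yields (ii).

For (i), let $(T_j)$ enumerate the closed balls with positive rational radii and centers in a countable dense subset of $T$. Apply Corollary 3.3 to each $G(T_j)$. For almost every $y$ with a solution $\bar x$, and every $j$ with $T_j\cap T(\bar x)\ne\emptyset$, we obtain a multiplier $\lambda_j$ with $\lambda_j(T_j)>0$. The masses of these multipliers are bounded, since
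$$\lambda_j(T)\,\min_{\tau}|g(x_0,\tau)|\le f(x_0)-f(\bar x)-\langle x_0-\bar x,y\rangle .$$
A convex series of the $\lambda_j$ with positive coefficients therefore converges in total variation. Its sum is a multiplier with support $T(\bar x)$. If $T(\bar x)=\emptyset$, the zero multiplier has the required support. □

**Example 4.2.** Let $X=L^2(0,1)$ and let $\gamma$ be the law of Brownian motion. A control $x$ determines a state $z$ through $-z''=x$, $z(0)=z'(1)=0$. Then $z(\tau)=\langle x,a_\tau\rangle$ with $a_\tau=\min\{\tau,\cdot\}$, and $\hat a_\tau(y)=y(\tau)$. So $V=\{a_\tau\mid 0\le\tau\le1\}$ contains $0$ and has width $\sqrt{2/\pi}$.

Theorem 4.1 thus applies to the state constraint $z\le b$, for every continuous $b$ and every proper lsc convex cost admitting a Slater point. The bound in (ii) is $t\sqrt{2/\pi}$, whatever the cost and $b$.

## 5. Closedness-type regularity conditions

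Let $\Phi$ be proper and satisfy (C4). Write $D=\operatorname{dom}\Phi$ and $D_0=\operatorname{dom}\Phi(\cdot,0)$, which is nonempty.

**Lemma 5.1.** *Condition* (C5$_y$) *holds if and only if, for each $\alpha\in\mathbb R$ with $\langle\cdot,y\rangle<\alpha$ on $D_0$, there is $v\in\Theta^*$ such that*
$$\langle x,y\rangle+\langle u,v\rangle<\alpha\quad\text{for all }(x,u)\in D.\tag{4}$$

**Proof.** We use (1). If $\langle\cdot,y\rangle<\alpha$ fails on $D_0$, both sides of (C5$_y$) are $+\infty$.

Otherwise the left side is $\Phi(\cdot,0)^*(x^*)$, which is finite for some $x^*$. If no $v$ satisfies (4), the right side is $+\infty$ for all $x^*$. If some $v$ does, the right side is $\min_{u^*}\Phi^*(x^*,u^*)$, and Proposition 2.1 gives equality. □

**Lemma 5.2.** *Assume that $D$ is e-convex. Then* (C5$_y$) *holds in each of the following cases.*

*(i) The supremum of $y$ on $D_0$ is infinite or is attained on $D_0$.*

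*(ii) There are $\bar x\in\operatorname{cl}D_0$, $(a,v)\in X^*\times\Theta^*$ and $t>0$ such that $y-ta\in N_{\operatorname{cl}D_0}(\bar x)$ and $\langle x,a\rangle+\langle u,v\rangle<\langle\bar x,a\rangle$ on $D$.*

**Proof.** The function $\delta_D$ satisfies (C4), so Proposition 2.1 gives
$$\sigma_{D_0}(y')=\min_{v'\in\Theta^*}\sigma_D(y',v')\quad\text{for all }y'\in X^*.\tag{5}$$
This provides (4) whenever $\alpha>\sigma_{D_0}(y)$. The only remaining case in Lemma 5.1 is that $\alpha=\sigma_{D_0}(y)$ is finite and not attained on $D_0$. This proves (i).

In case (ii), (5) gives $v'$ such that $\langle x,y-ta\rangle+\langle u,v'\rangle\le\langle\bar x,y-ta\rangle$ on $D$. Adding $t$ times the strict inequality, we obtain
$$\langle x,y\rangle+\langle u,v'+tv\rangle<\langle\bar x,y\rangle\le\sigma_{D_0}(y)\quad\text{on }D.\qquad\square$$

**Definition 5.3.** Let $V\subset X^*$. A set $D\subset X\times\Theta$ is *$V$-e-convex* if
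$$D=\{(x,u)\in D'\mid\langle x,a_\tau\rangle+\langle u,v_\tau\rangle<b_\tau\text{ for all }\tau\in T\},$$
where $D'$ is closed and convex, $T$ is any index set, $(a_\tau,v_\tau,b_\tau)\in V\times\Theta^*\times\mathbb R$, and $\Sigma:=\{(a_\tau,b_\tau)\mid\tau\in T\}$ is analytic.

No restriction is placed on the normals of $D'$ or on the functionals $v_\tau$. Apart from the analyticity of $\Sigma$, the case $V=X^*$ is ordinary e-convexity.

**Theorem 5.4.** *Let $V$ have $\sigma$-finite width. Let $\Phi$ be proper and satisfy* (C4)*, with $V$-e-convex domain. Then, outside a $\gamma$-null set,* (C5$_y$) *holds at every $y$ that is unbounded above on $D_0$ or attains its supremum on $\operatorname{cl}D_0$. In particular, it holds $\gamma$-almost everywhere if $D_0$ is relatively weakly compact.*

**Proof.** Every $(a,b)\in\Sigma$ satisfies $\langle\cdot,a\rangle\le b$ on $\operatorname{cl}D_0$. Hence
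$$G=\{(x,a)\mid x\in\operatorname{cl}D_0,\ (a,\langle x,a\rangle)\in\Sigma\}\subset X\times V$$
is a normal field for $\delta_{\operatorname{cl}D_0}$.

By Lemma 5.2(i), it suffices to consider $y$ attaining its supremum at some $\bar x\in(\operatorname{cl}D_0)\setminus D_0$. Then $(\bar x,0)\in D'\setminus D$, so $\langle\bar x,a_\tau\rangle=b_\tau$ for some $\tau$. Thus $y\in S_0(G)$. By Corollary 3.3, almost every such $y$ lies in $S_t(G)$ for some $t>0$, and Lemma 5.2(ii) applies. □

In finite dimensions neither analyticity nor compactness is needed.

**Corollary 5.5.** *Let $\dim X<\infty$. If $\Phi$ is proper, satisfies* (C4) *and has e-convex domain, then* (C5$_y$) *holds for Lebesgue almost every $y$.*

**Proof.** Almost every $y$ avoids the boundary of the convex set $\operatorname{dom}\sigma_{D_0}$. It is then unbounded above on $D_0$, or belongs to $N_{\operatorname{cl}D_0}(\bar x)$ for some $\bar x$. By [8, Th. 3.3], the relative boundaries of these normal cones fill a null set, so we may assume that $y$ is in the relative interior of $N_{\operatorname{cl}D_0}(\bar x)$.

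If $\bar x\notin D_0$, e-convexity gives $(a,v)$ with $\langle x,a\rangle+\langle u,v\rangle<\langle\bar x,a\rangle$ on $D$. Then $a$ lies in that normal cone, and so does $y-ta$ for small $t>0$. In all cases Lemma 5.2 applies. □

## 6. Regularity conditions for Fenchel duality

A *test pair* $(C,T)$ consists of a compact convex set $C\subset X$ and a nonempty compact set $T\subset X^*$ such that the open convex set
$$A=\{x\in X\mid\langle x,a\rangle<\sigma_C(a)\text{ for all }a\in T\}$$
meets $C$. It determines two problems.

The first is the Fenchel problem of minimizing $\delta_C$ on $A$, with $\Phi(x,u)=\delta_C(x+u)+\delta_A(x)$. Here $\operatorname{dom}\Phi$ is $T$-e-convex and $D_0=C\cap A$ is relatively compact. Condition (C4) holds because $C-A$ is a neighbourhood of $0$.

The second is the Slater program with $f=\delta_C$ and $g(x,a)=\langle x,a\rangle-\sigma_C(a)$, $a\in T$. It has normals in $T$.

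We call $y\in X^*$ *degenerate* for $(C,T)$ if it has a unique maximizer $\bar x$ on $C$, the set $T\cap N_C(\bar x)$ is a singleton $\{\bar a\}$, and
$$y-t\bar a\notin N_C(\bar x)\quad\text{for all }t>0.$$

**Lemma 6.1.** *If $y$ is degenerate, then* (C5$_y$) *fails, and the solution $\bar x$ of $(P_y)$ is not strictly complementary.*

**Proof.** Since $\bar x\notin A$, we have $\langle\cdot,y\rangle<\alpha:=\langle\bar x,y\rangle$ on $C\cap A$. Suppose that $v$ satisfies (4). Writing $z=x+u$, this reads
$$\langle x-\bar x,y-v\rangle+\langle z-\bar x,v\rangle<0\quad\text{for all }x\in A,\ z\in C.\tag{6}$$

We have $\bar a\ne0$ because $A\ne\emptyset$. Let $\langle d,\bar a\rangle<0$. On the compact set $\{a\in T\mid\langle d,a\rangle\ge0\}$, the slack $\sigma_C(a)-\langle\bar x,a\rangle$ is bounded below by a positive number. Hence $\bar x+sd\in A$ for small $s>0$.

Taking $z=\bar x$ in (6) gives $\langle d,y-v\rangle<0$ for all such $d$. Therefore $y-v=t\bar a$ with $t>0$. Letting $s\to0$ in (6) gives $v\in N_C(\bar x)$, contrary to degeneracy. So (C5$_y$) fails by Lemma 5.1.

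Finally, a multiplier at $\bar x$ is a mass $t\geq 0$ at $\bar a$ with $y-t\bar a\in N_C(\bar x)$. It must be zero, although $\bar a$ is active. □

**Remark 6.2.** Example 6.7 of [10] is meant to show that (C4) does not imply (C5). It asserts that no $v$ satisfies $(-1-v)x+vz<-1$ for all $x\ge0$ and $z>1$. However, $v=-1$ does.

The conclusion is nevertheless true, already in $\mathbb R^2$. Take the Fenchel problem with $C=\{x\mid x_2\ge\max\{x_1,0\}^2\}$ and $A=\{x\mid x_1>0\}$, and let $y=(0,-1)$, $\bar x=0$. Then (C4) holds and $\langle\cdot,y\rangle<0$ on $C\cap A$. But (6) forces $v=(t,-1)$ with $t>0$, and then $ts-s^2\le0$ for all $s>0$, which is false.

We shall use the following consequence of the Krein–Milman theorem and its converse: a unique maximizer of $y$ on a compact set is also its unique maximizer on the closed convex hull.

**Proposition 6.3.** *Let $V\subset X^*$ be analytic and not of $\sigma$-finite width, and let $0<\varepsilon<1$. There is a test pair $(C,T)$ with $T\subset V$ whose degenerate functionals contain a set of measure greater than $1-\varepsilon$.*

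**Proof.** *Case 1: there is $a\in V\setminus H$.* Then $\dim X=\infty$, and we can fix $e\ne0$ with $\langle e,a\rangle=0$. The functional $\langle\cdot,a\rangle$ is not bounded by a multiple of $|R\,\cdot|$, since otherwise (G1) would give $a\in H$. Hence there are $x_n\in X$, $n\ge1$, with $\langle x_n,a\rangle=-1$ and with $|Rx_n|$ so small that
$$\Omega=\{y\mid|\langle x_n,y\rangle|<2^{-n}|\langle e,y\rangle|\text{ for all }n\}$$
has measure greater than $1-\varepsilon$.

Choose $0<r_n\le1$ with $r_nx_n\to0$. Let $C$ be the closed convex hull of the compact set formed by
$$e,\qquad -e,\qquad e+r_n(x_n-2^{-n}e),\qquad -e+r_n(x_n+2^{-n}e)\qquad(n\ge1).$$
Then $\sigma_C(a)=0$, and $(C,\{a\})$ is a test pair.

If $y\in\Omega$ and $\langle e,y\rangle>0$, the unique maximizer of $y$ on $C$ is $e$, and $a\in N_C(e)$. For $t>0$ we have $\langle x_n-2^{-n}e,\,y-ta\rangle\to t$, so $y-ta\notin N_C(e)$. The case $\langle e,y\rangle<0$ is symmetric. Thus every $y\in\Omega$ is degenerate.

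*Case 2: $V\subset H$.* Let $\pi:Z\to H$ be a continuous map from a Polish space onto $V\setminus\{0\}$, and write $\nu_p=\pi(p)/|\pi(p)|$. The set $\nu(Z)$ does not have $\sigma$-finite width, since $V\subset\bigcup_n[0,n]\nu(Z)$.

We make the usual kernel reduction for $\sigma$-ideals (compare [22]). Remove from $Z$ every open set whose image under $\nu$ has $\sigma$-finite width. By the Lindelöf property, the removed set also has such an image. What remains is a nonempty Polish space $P$ with
$$w(\nu(O))=\infty\quad\text{for every nonempty open }O\subset P.\tag{7}$$
Fix a complete metric on $P$.

We construct, for $k\geq1$:

- finite sets $I_k\subset P$, with at least two points, on which $\nu$ is injective;
- vectors $x^k_p\in X$ and closed balls $B^k_p\subset P$ with center $p$ and radius in $]0,2^{-k}]$, for $p\in I_k$;
- sets $\Omega_k$ with $\gamma(\Omega_k)>1-\varepsilon2^{-k}$.

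Let $p_k(y)$ denote the almost surely unique maximizer of $\hat\nu_p(y)$ over $p\in I_k$. We require the following.

(a) $\langle x^k_p-x^k_{p'},\nu_q\rangle>0$ for distinct $p,p'\in I_k$ and all $q\in B^k_p$.

(b) If $y\in\Omega_k$ and $p=p_k(y)$, then $B^k_p\subset B^{k-1}_{p_{k-1}(y)}$, and $\langle x^k_p-x^k_{p'},y\rangle>0$ for all $p'\in I_k\setminus\{p\}$.

(c) If $y\in\Omega_k$ and $p=p_k(y)$, there is $p'\in I_k$ with $\langle x^k_p-x^k_{p'},\,y-2^{-k}\nu_q\rangle<0$ for all $q\in B^k_p$.

Start with a singleton $I_0$ and a ball around it. Suppose that level $k-1$ is given. Put $t=2^{-k}$ and $\eta=\varepsilon2^{-k}/4$. The numbers $\delta,L>0$ will be fixed below.

For $p\in I_{k-1}$, let $O_p$ be the set of $q\in\operatorname{int}B^{k-1}_p$ with $|\nu_q-\nu_p|<\delta$. A singleton has width zero. Adding a point of $\nu(O_p)$ to a nonempty finite subset of $\nu(O_p)$ increases its width by at most $2\delta/\sqrt{2\pi}<\delta$. By (7), there is thus a finite set $W_p\subset O_p$, on which $\nu$ is injective, with
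$$L\le w(\nu(W_p))\le L+\delta .$$
Put $I_k=\bigcup_pW_p$. By (a) the sets $\nu(B_p^{k-1})$ are disjoint, so $\nu$ is injective on $I_k$.

Write $\max_{q\in W_p}\hat\nu_q=\hat\nu_p+\xi_p$. The mean of $\xi_p$ lies in $[L,L+\delta]$, and by (G4) its variance is at most $\delta^2$. Hence $\int(\xi_p-L)^2d\gamma\le2\delta^2$. The finitely many variables $\hat\nu_p$, $p\in I_{k-1}$, are almost surely distinct. We can therefore fix $\delta$, independently of $L$, so that
$$p_k(y)\in W_{p_{k-1}(y)}\tag{8}$$
outside a set of measure less than $\eta$.

Next let $M=\max_{q\in I_k}\hat\nu_q$ and $Q_q=\{\hat\nu_q=M\}$. The variable $M$ has mean at least $L$ and variance at most $1$, so $\gamma\{M<L/2\}\le4/L^2$. Also $\int e^{-2tM}d\gamma\le e^{2t^2}$. By (G2) and the Cauchy–Schwarz inequality,
$$\sum_{q\in I_k}\gamma(Q_q+t\nu_q)=\int e^{-tM-t^2/2}\,d\gamma\le e^{-tL/2}+\frac{2e^{t^2}}L .$$
Fix $L$ so that the right side is less than $\eta$.

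Outside a set of measure less than $2\eta$, we now have (8) and $y-t\nu_p\notin Q_p$ for $p=p_k(y)$. Hence there is $\mu>0$ such that, outside a set of measure less than $3\eta$, (8) holds together with
$$\begin{aligned}\hat\nu_p(y)-\hat\nu_{p'}(y)&>3\mu&&\text{for all }p'\in I_k\setminus\{p\},\\ \hat\nu_p(y)-\hat\nu_{p'}(y)-t(\nu_p-\nu_{p'},\nu_p)&<-3\mu&&\text{for some }p'\in I_k.\end{aligned}$$

Distinct unit vectors satisfy $(\nu_p-\nu_{p'},\nu_p)>0$. By (G1), we can choose $x^k_p$ with $Rx^k_p$ so close to $\nu_p$ that:

- $|Rx^k_p-\nu_p|<\mu/2$, and $\langle x^k_p-x^k_{p'},\nu_p\rangle>0$ for $p'\ne p$;
- $\max_p|\langle x^k_p,y\rangle-\hat\nu_p(y)|<\mu/2$ outside a set of measure less than $\eta$.

Let $\Omega_k$ be the complement of all these exceptional sets. For $y\in\Omega_k$ and $p=p_k(y)$, the inequalities in (b) hold, and $\langle x^k_p-x^k_{p'},y-t\nu_p\rangle<-\mu$ for some $p'$. By (8) and the continuity of $\nu$, sufficiently small balls $B^k_p$ satisfy (a), (b) and (c). This completes the induction.

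The set $P_\infty=\bigcap_{k\ge1}\bigcup_{p\in I_k}B^k_p$ is nonempty, closed and totally bounded. Hence $T:=\pi(P_\infty)$ is a compact subset of $V$. Choose $c_k>0$ with $\sum_kc_k\max_p\|x^k_p\|<\infty$, and define the compact convex set
$$C=\sum_{k\ge1}c_k\operatorname{conv}\{x^k_p\mid p\in I_k\}.$$
A functional is maximized on $C$ at $\sum c_kz_k$ if and only if, for every $k$, it is maximized at $z_k$ on the $k$-th polytope. By (a), no element of $T$ is constant on the first polytope. Taking barycenters for the $z_k$ therefore gives a point of $C\cap A$. So $(C,T)$ is a test pair.

Let $y\in\bigcap_k\Omega_k$, a set of measure greater than $1-\varepsilon$. By (b), the unique maximizer of $y$ on $C$ is $\bar x=\sum_kc_kx^k_{p_k(y)}$, and the balls $B^k_{p_k(y)}$ shrink to a point $\bar q\in P_\infty$. By (a), a point $q\in P_\infty$ satisfies $\pi(q)\in N_C(\bar x)$ exactly when it lies in all these balls. Thus $T\cap N_C(\bar x)=\{\pi(\bar q)\}$.

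By (c), $y-2^{-k}\nu_{\bar q}\notin N_C(\bar x)$ for every $k$. Since $N_C(\bar x)$ is convex and contains $y$, it contains no point $y-t\pi(\bar q)$ with $t>0$. So $y$ is degenerate. □

We can now state the main result.

**Theorem 6.4.** *Let $X$ be a separable Banach space, $\gamma$ a nondegenerate centered Gaussian measure on $X^*$ as in Section 2, and $V\subset X^*$ an analytic set. The following are equivalent.*

*(i) $V$ has $\sigma$-finite width.*

*(ii) For every Slater program with normals in $V$ and $\gamma$-almost every $y$, each solution of $(P_y)$ is strictly complementary.*

*(iii) For every Fréchet space $\Theta$ and every proper $\Phi$ satisfying* (C4)*, with $\operatorname{dom}\Phi$ $V$-e-convex and $\operatorname{dom}\Phi(\cdot,0)$ relatively weakly compact,* (C5$_y$) *holds for $\gamma$-almost every $y$.*

*If (i) fails, then test pairs violate (ii) and (iii) with probability arbitrarily close to one.*

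**Proof.** Theorems 4.1 and 5.4 show that (i) implies (ii) and (iii). The converses and the last assertion follow from Proposition 6.3 and Lemma 6.1. □

The problems in Proposition 6.3 depend on $\gamma$. One could still hope that each problem behaves well under some Gaussian measure, or generically in the sense of Baire. Our last theorem excludes both. A phenomenon of the same kind is known for Fréchet differentiability of norms [19].

**Theorem 6.5.** *In every infinite dimensional separable Banach space $X$ there is a test pair whose nondegenerate functionals form a meagre subset of $X^*$, null for every translate of every Gaussian measure $\gamma$ as in Section 2. Thus* (C4) *holds, but* (C5$_y$) *and strict complementarity fail outside that set.*

**Proof.** Put $n_k=64^k$ for $k\ge0$. Dvoretzky's theorem and Mazur's construction of basic sequences (see [1]) give subspaces $E_k\subset X$ with two properties. First, there are isomorphisms $J_k:\mathbb R^{2n_k}\to E_k$ with $|\xi|\le\|J_k\xi\|\le2|\xi|$, where $|\xi|$ is the Euclidean norm. Second, on the closed span $E$ of all the $E_k$, there are projections $\Pi_k$ onto $E_k$, of norm at most $4$, that vanish on $E_j$ for $j\ne k$.

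For $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$, define
$$z_k(\theta)=n_k^{-1/2}(\cos j\theta,\sin j\theta)_{j=1}^{n_k},\qquad c_k=2^{-k}n_k^{-3/2},\qquad x(\theta)=\sum_{k\ge0}c_kJ_kz_k(\theta).$$
We have $|z_k|=1$ and $n_k^2/3\le|z_k'|^2\le n_k^2$. So $x(\cdot)$ is a $C^1$ curve. Applying $\Pi_0$ shows that it is injective and that $x'(\theta)\ne0$ for all $\theta$.

For $y\in X^*$ let $\varphi_y(\theta)=\langle x(\theta),y\rangle$. Orthogonality of the trigonometric system gives
$$\|(z_k'',J_k^*y)\|_{L^2(\mathbb T)}\le2\sqrt\pi\,n_k^{3/2}\|y\| .$$
The series of second derivatives of $\varphi_y$ therefore converges in $L^2(\mathbb T)$. Hence $\varphi_y'$ is absolutely continuous for every $y$.

Define a continuous curve $\theta\mapsto a_\theta\in E^*$ by
$$\langle z,a_\theta\rangle=\sum_{k\ge0}2^{-k}\big(J_k^{-1}\Pi_kz,\,z_k(\theta)\big).$$
By the Bartle–Graves theorem (see [3]), the restriction map $X^*\to E^*$ has a continuous right inverse. So we may regard $a_\theta$ as a continuous curve in $X^*$. We have
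$$\langle x(\theta)-x(\theta+s),a_\theta\rangle=\tfrac12\sum_{k\ge0}2^{-k}c_k|z_k(\theta+s)-z_k(\theta)|^2=:\kappa(s),$$
which is independent of $\theta$ and positive for $s\ne0$ in $\mathbb T$. For each $k$,
$$\liminf_{s\to0}\frac{\kappa(s)}{s^2}\ge\frac{2^{-k}c_kn_k^2}{6}=\frac{2^k}6 .$$
Consequently
$$\kappa(s)/s^2\to\infty\quad\text{as }s\to0.\tag{9}$$

Let $C=\operatorname{cl}\operatorname{conv}x(\mathbb T)$ and $T=\{a_\theta\mid\theta\in\mathbb T\}$. The only maximizer of $a_\theta$ on $C$ is $x(\theta)$. Hence the midpoint of $x(0)$ and $x(\pi)$ lies in $A$, so $(C,T)$ is a test pair. Also $T\cap N_C(x(\theta))=\{a_\theta\}$.

A unique maximizer on $C$ is necessarily one of the points $x(\theta)$. So a functional that is not degenerate belongs either to the set $U$ of functionals with several maximizers on $C$, or to one of the sets
$$\Gamma_m=\{y\mid y-a_\theta/m\in N_C(x(\theta))\text{ for some }\theta\},\qquad m\geq1 .$$
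By compactness, each $\Gamma_m$ is closed and $U$ is an $F_\sigma$ set.

Fix $\gamma$, with its basis $(h_n)$. The proof of Lemma 3.1, applied to $\delta_C$, shows that every translate of $U$ is $\gamma$-null.

Since $x'(\theta)\neq0$, we have $\Gamma_m=\bigcup_n\Gamma_{m,n}$, where the $F_\sigma$ set $\Gamma_{m,n}$ is defined by also requiring $\varphi_{h_n}'(\theta)\ne0$. If $\theta$ witnesses $y\in\Gamma_m$, then
$$\varphi_y(\theta)-\varphi_y(\theta+s)\ge\kappa(s)/m\quad\text{for all }s .$$
Thus $\varphi_y'(\theta)=0$, and by (9) the function $\varphi_y'$ is not differentiable at $\theta$.

Fix $y_0\in X^*$. Let $N\subset\mathbb T$ be the null set where $\varphi_{y_0}'$ or $\varphi_{h_n}'$ is not differentiable. We have shown that $y_0+rh_n\in\Gamma_{m,n}$ implies
$$r=-\varphi_{y_0}'(\theta)/\varphi_{h_n}'(\theta)\quad\text{for some }\theta\in N\text{ with }\varphi_{h_n}'(\theta)\ne0 .$$
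This quotient is locally absolutely continuous on the open set $\{\varphi_{h_n}'\ne0\}$, so it maps null sets to null sets. Hence $\Gamma_{m,n}$ meets every line parallel to $h_n$ in a set of length zero. By (G3), all its translates are $\gamma$-null.

Finally, every ball centered at $0$ has positive $\gamma$-measure. A closed set whose translates are all $\gamma$-null therefore has empty interior. So the $F_\sigma$ set $U\cup\bigcup_m\Gamma_m$ is meagre, and Lemma 6.1 gives the last assertion. □
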